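\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}

\title{A Sharp Limit on Lipschitz Internal Models for Trigonometric-Polynomial Disturbances Entering Through a Scalar Time-Varying Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trigonometric-polynomial disturbances with unknown frequencies can be estimated without persistent excitation when they enter a known nonautonomous plant additively. This paper determines how far this result extends when the disturbance is multiplied by a known, bounded, Lipschitz scalar gain $g(t)$. We consider closed-loop systems that have bounded trajectories and are locally Lipschitz uniformly in time. For a first-order plant with a matched disturbance, we give a necessary and sufficient condition on $g$ for asymptotic disturbance rejection.

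If the condition holds, an observer of order $28\rho+9$, scheduled in advance from $g$ and using noise-free measurements, handles all disturbances with at most $\rho$ sinusoids. It needs no bound on the frequencies or amplitudes. If the condition fails, no control law in the class, of any order, rejects even one sinusoid of unknown frequency. The successful pairs of initial state and frequency form a meagre set, which is also null if the closed-loop system has uniformly bounded second derivatives. With known frequencies, by contrast, rejection is possible for every $g$.

For pulses of bounded width and nonvanishing height at times $t_n$, rejection is possible exactly when $\log t_{n+1}=O(t_n)$, and exponential estimation exactly when $t_{n+1}=O(t_n)$.
\end{abstract}

\section{Introduction}

A vibration source often acts on a machine only part of the time, as when a tool enters and leaves a workpiece. The source keeps oscillating while the contact is lost. To cancel it when contact resumes, the controller has to keep track of a phase that it cannot see.

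The standard tool for such tasks is the internal model \citep{Francis76,Isidori90}. Unknown frequencies are handled by adapting its parameters \citep{Nikiforov98,Serrani01}, and an upper bound on their number is enough \citep{Marino07}. Recently, \citet{He26} treated the nonautonomous nonlinear plant $\dot x_1=f_1(t,x,u)$, $\dot x_2=f_2(t,x,u)+d(t)$. Their observer reconstructs $d$ from every initial condition without persistent excitation (PE), and does so exponentially under PE. The functions $f_1$ and $f_2$ may depend on time in an arbitrary way. The coefficient of $d$, however, is constant.

Several works relax this structure. \citet{Harandi26} admits a state-dependent disturbance matrix under an integrability condition that forces full column rank. \citet{Stewart26} study linear time-varying plants with slowly varying sinusoids, and \citet{Han26} study stabilization with unknown sinusoidal parameters. To our knowledge, the gains for which exact rejection of unknown frequencies is possible have not been characterized. On the negative side, \citet{Bin23} show that smooth finite-dimensional regulators cannot in general be robust to unstructured perturbations, and \citet{Zha26} prove a related result for linear regulators and uncertain time-varying plants. In both cases the plant is uncertain, and the family of steady-state inputs is too large for the regulator to generate.

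In this paper, we replace $d(t)$ by $g(t)d(t)$, where $g$ is a known scalar function that is bounded and Lipschitz but otherwise arbitrary. We require bounded trajectories and a closed-loop system that is locally Lipschitz uniformly in time, as is usual for adaptive internal models. Our results rest on one condition on $g$, called excitation in advance.
\begin{enumerate}
\item If it holds, a finite-dimensional observer makes $g(\hat d-d)$ tend to zero, from every initial condition and for every disturbance with at most $\rho$ sinusoids (Theorem \ref{ThmObserver}). The gain may vanish on exponentially long intervals. The design uses $g$ ahead of time and assumes noise-free measurements.
\item If it fails, every closed-loop system in the class fails to reject $\sin\omega t$ for generic initial states and frequencies. With uniformly bounded second derivatives, it fails for almost all of them (Theorem \ref{ThmLower}).
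\end{enumerate}
Both results extend to a class of weighted estimation errors, and so also determine the attainable convergence rates. The obstruction in the second result differs from those cited above. The plant is known exactly, the only unknown is one frequency, and three states suffice to generate all the steady-state inputs. What fails is learning: a Lipschitz system cannot acquire the digits of $\omega$ fast enough.

Some ingredients are borrowed. The observer starts with the first-order case of the internal model of \citet{He26}. It then uses modulating functions \citep{Shinbrot57} to identify the disturbance on a short window, in the spirit of the deadbeat estimator of \citet{Chen16}. Dyadic observation blocks also appear in \citet{Li26}, for linear systems with noise. The lower bound starts from the familiar fact that a Lipschitz flow cannot merge trajectories (see, e.g., \citealp{Bhat00}), and combines it with arguments of Baire and Steinhaus type \citep{Oxtoby80}.

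Section \ref{SecPre} introduces the setting and the excitation condition. Section \ref{SecObserver} constructs the observer, and Section \ref{SecLower} proves the lower bound. Section \ref{SecSolv} combines the two. Section \ref{SecExample} gives an example, and Section \ref{SecConclusion} lists open questions.

\section{Preliminaries}\label{SecPre}

Consider the system
\begin{align}\label{plant}
\dot x_1=f_1(t,x,u),\qquad \dot x_2=f_2(t,x,u)+g(t)d(t),\qquad t\ge0,
\end{align}
where $x=\operatorname{col}(x_1,x_2)$ is measured, $x_2\in\R$, and $f_1$, $f_2$ are known. For $\rho\ge1$, let $\mathcal D_\rho$ be the set of all disturbances
\begin{align*}
d(t)=a_0+\sum_{l=1}^{\rho}a_l\sin(\omega_lt+\phi_l).
\end{align*}
The parameters are arbitrary real numbers, so fewer than $\rho$ sinusoids may be present.

\begin{Assumption}\label{AssG}
The function $g:[0,\infty)\to[-1,1]$ is known and has a Lipschitz constant $\kappa$.
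\end{Assumption}

Connecting \eqref{plant} to a dynamic state feedback law, which may contain a disturbance observer, gives a closed-loop system
\begin{align}\label{closed}
\dot\xi=F(t,\xi)+b\,g(t)d(t),\qquad \hat d=H(t,\xi),\qquad x_2=b^\top\xi.
\end{align}
Here $\xi\in\R^{n_\xi}$ collects all states and $b$ is a unit coordinate vector. Functions of $(t,\xi)$ are taken to be piecewise continuous in $t$. We write $\tilde d:=\hat d-d$.

\begin{Definition}\label{DefReg}
A function of $(t,\xi)$ is uniformly Lipschitz if, on each bounded set of $\xi$, it is bounded and Lipschitz in $\xi$ with constants independent of $t$. It is uniformly smooth if, in addition, it is $C^2$ in $\xi$ and its second derivatives are bounded on each such set independently of $t$. System \eqref{closed} has either property if $F$ and $H$ have it.
\end{Definition}

The closed-loop systems of \citet{He26} are uniformly smooth whenever the plant and the feedback law are.

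Accuracy is specified by a weight $W:[0,\infty)\to[0,\infty)$ through the requirement $W(t)\tilde d(t)\to0$. The weight $W=|g|$ corresponds to cancellation of $gd$, the weight $W=1$ to estimation of $d$, and $W=e^{\alpha t}$ to exponential estimation. The next assumption is used only for the lower bound.

\begin{Assumption}\label{AssW}
For each $\tau\ge1$, there is a constant $C_\tau$ such that $|g(s)|W(t)\le C_\tau W(s)$ whenever $0\le s\le t\le s+\tau$.
\end{Assumption}

It holds for $W=w$ and for $W=w|g|$, where $w(t)=\exp(\alpha t^\beta)$, $\alpha\ge0$, and $0<\beta\le1$.

\begin{Definition}[Exciting in Advance]\label{DefEA}
Let $L\ge1$. A time $s\in[0,t]$ is an $L$-witness for $t$ if
\begin{align}\label{witness}
|g(s)|\ge e^{-L\min\{s,\,t-s\}}\qquad\text{and}\qquad tW(t)\le e^{Ls}.
\end{align}
The gain $g$ is exciting in advance (EA) for $W$ if there is an $L\ge1$ with the following property: for every $\tau\ge1$, every sufficiently large $t$ with $W(t)\ge1/\tau$ has an $L$-witness in $[0,t-\tau]$.
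\end{Definition}

\begin{Remark}
The definition can be read as follows. By time $s$, a Lipschitz system can reduce the trace of its initial state to about $e^{-Ls}$, and a useful measurement must exceed this level. The measurement must also be amplified to order one within the time $t-s$. Finally, a frequency error of size $e^{-Ls}$ causes a phase error of size $te^{-Ls}$ at time $t$, which must not exceed $1/W(t)$.
\end{Remark}

\begin{Remark}
If $g$ is PE, then $|g|$ exceeds a fixed positive constant somewhere in every interval of a fixed length. Taking $s$ near $t/2$ shows that $g$ is EA for $e^{\alpha t}$ for every $\alpha$. The same is true of the square-integrable gain $g(t)=e^{-t}$.
\end{Remark}

\section{A Disturbance Observer}\label{SecObserver}

We begin with the internal model of \citet{He26} with $M=-1$ and $N=1$:
\begin{align}\label{im}
\dot\eta=-\eta+f_2(t,x,u)+x_2,\qquad y:=x_2-\eta.
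\end{align}
Then $\dot y=-y+gd$, so $y$ is bounded. For any smooth $\psi$ with compact support in $(0,\infty)$, integration by parts gives
\begin{align}\label{parts}
\int(\psi-\dot\psi)\,y\,dt=\int\psi\,g\,d\,dt.
\end{align}

\subsection{Identification on a Short Window}

For $k=0,\ldots,\rho$, let $\mathcal X_k$ be the set of $p=(c_0,c_1,\ldots,c_k,\omega_1,\ldots,\omega_k)$ with $c_0\in\R$, $c_1,\ldots,c_k\in\mathbb C\setminus\{0\}$, and $0<\omega_1<\cdots<\omega_k$. Let $\mathcal X$ be the disjoint union of these open sets. Each element of $\mathcal D_\rho$ equals
\begin{align*}
d_p(t):=c_0+\operatorname{Re}\sum_{l=1}^kc_le^{\jj\omega_lt}
\end{align*}
for exactly one $p\in\mathcal X$. For $D\ge0$, define $\iota_D(p)\in\R\times\mathbb C^\rho\times\R^\rho\cong\R^{3\rho+1}$ by replacing $c_l$ with $c_le^{\jj\omega_lD}$ for $1\le l\le k$, and setting $c_l=\omega_l=0$ for $l>k$. Thus $\iota_D(p)$ lists the parameters of $d_p(\cdot+D)$. Put $q:=4\rho+1$.

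\begin{Lemma}\label{LemWindow}
Under Assumption \ref{AssG}, for each compact $K\subset\mathcal X$ there is a constant $C_K\ge3$ with the following property. Let $s\ge1$, $g(s)\neq0$, $B\ge C_K$, $h:=|g(s)|/B$, and $D\ge0$. Then there are a smooth $\psi:\R\to\R^q$ supported in $[s-h,s]$ and a smooth $P:\R^q\to\R^{3\rho+1}$ such that
\begin{align}\label{bounds}
\|\psi\|+\|\dot\psi\|\le h^{-q-2},\qquad \|P\|\le B,\qquad \|\partial P\|+\|\partial^2P\|\le B(1+D)^2
\end{align}
everywhere, and
\begin{align}\label{decode}
P\left(\int\psi(t)g(t)d_p(t-s)\,dt\right)=\iota_D(p),\qquad p\in K.
\end{align}
\end{Lemma}

\begin{Proof}
Fix a relatively compact open set $U$ with $K\subset U\subset\mathcal X$. Below, $C$ denotes constants that depend only on $\rho$, $K$, and $U$.

\noindent\textit{Step 1: the derivatives at one instant determine $p$.}
Let $J(p):=\operatorname{col}(d_p(0),\ldots,d_p^{(q-1)}(0))$. A difference $d_p-d_{p'}$ solves a monic linear differential equation of order at most $q$. Hence $J$ is injective. The derivative of $d_p$ along a nonzero tangent vector is
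\begin{align*}
\delta c_0+\operatorname{Re}\sum_{l=1}^k(\delta c_l+\jj c_l\,\delta\omega_l\,t)e^{\jj\omega_lt}.
\end{align*}
This function is nonzero because $c_l\ne0$, and it solves an equation of the same kind. Hence $J$ is an immersion. Since the closure of $U$ is compact, $J$ embeds $U$ in $\R^q$.

By the tubular neighborhood theorem, there are an open set $O\supset J(K)$ and a smooth $\pi:O\to U$ with $\pi(J(p))=p$ on $K$. Fix a smooth $\chi$ with compact support in $O$ and $\chi=1$ on $J(K)$. For a smooth function $f$ on $\mathcal X$, let $Ef:=\chi\cdot(f\circ\pi)$, extended by zero. Then
\begin{align}\label{ext}
(Ef)(J(p))=f(p)\ \text{ on }K,\qquad \|Ef\|_{C^2(\R^q)}\le C\|f\|_{C^2(U)}.
\end{align}

\noindent\textit{Step 2: construction of $\psi$.}
Fix a smooth, nonzero, nonnegative function $\varphi$ supported in $(-1,0)$. If $B\ge2\kappa$, the weight $\varphi(\nu)g(s+h\nu)/g(s)$ lies between $\varphi/2$ and $3\varphi/2$. The Gram matrix of $1,\nu,\ldots,\nu^{q-1}$ for this weight therefore has an inverse bounded by $C$. So there are polynomials $Q_0,\ldots,Q_{q-1}$ of degree less than $q$, with coefficients bounded by $C$, such that
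\begin{align*}
\int Q_i(\nu)\,\frac{\nu^l}{l!}\,\varphi(\nu)\frac{g(s+h\nu)}{g(s)}\,d\nu=\delta_{il},\qquad 0\le i,l<q.
\end{align*}
Define the components of $\psi$ by $\psi_i(s+h\nu):=h^{-1-i}Q_i(\nu)\varphi(\nu)/g(s)$. Then
\begin{align*}
\|\psi\|+\|\dot\psi\|\le Ch^{-q-1}/|g(s)|=Ch^{-q-2}/B.
\end{align*}
Moreover, Taylor's formula gives, for every smooth $f:\R\to\R$,
\begin{align*}
\left|\int\psi_i(t)g(t)f(t-s)\,dt-f^{(i)}(0)\right|\le Ch^{q-i}\max_{[-1,0]}|f^{(q)}|.
\end{align*}
Let $\mu(p)$ be the integral in \eqref{decode}. Applying the last inequality to $d_p$ and to its first and second derivatives in $p$ yields $\|\mu-J\|_{C^2(U)}\le Ch\le C/B$.

\noindent\textit{Step 3: construction of $P$.}
Let $\Xi:=\operatorname{id}+E(\mu-J)$. If $C_K$ is large, then $\|\Xi-\operatorname{id}\|_{C^2}\le1/2$. Thus $\Xi$ is a diffeomorphism of $\R^q$, and the first two derivatives of $\Xi^{-1}$ are bounded by $C$. By \eqref{ext}, $\Xi(J(p))=\mu(p)$ on $K$. Hence $P:=(E\iota_D)\circ\Xi^{-1}$ satisfies \eqref{decode}. On $U$, we have $\|\iota_D\|\le C$ and $\|\iota_D\|_{C^2(U)}\le C(1+D)^2$. Enlarging $C_K$ gives \eqref{bounds}.
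\end{Proof}

\subsection{Disturbance Estimation}

The bounds in \eqref{bounds} grow as $g(s)$ becomes small or $K$ becomes large, so $\psi$ and $P$ cannot be used directly in a uniformly smooth system. We will scale them down and recover the scale by exponential growth.

Suppose $g$ is EA for $W$ with constant $L$. Apply Definition \ref{DefEA} with $\tau=1,2,\ldots$, and let $\tau$ increase slowly enough. This gives a nondecreasing function $\tau(t)\to\infty$ such that, for all large $t$, we have $\tau(t)\le\sqrt t$ and
\begin{align}\label{diag}
W(t)<1/\tau(t)\qquad\text{or}\qquad t\text{ has an $L$-witness in }[0,t-\tau(t)].
\end{align}
Fix compact sets $K_1\subset K_2\subset\cdots$ such that each compact subset of $\mathcal X$ lies in one of them. For $n\ge1$, let $s_n$ maximize $|g(s)|e^{-2Ls}$ over $[2^n,2^{n+1}]$, and put
\begin{align*}
\gamma_n:=|g(s_n)|,\qquad B_n:=\min\{n,\tau(2^n)\},\qquad \lambda:=160(q+2)L,\qquad \epsilon_n:=e^{-\lambda2^n/8}.
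\end{align*}
Call $n$ \emph{active} if $B_n\ge C_{K_1}$ and $\gamma_n\ge e^{-4L2^n}$. Note that this forces $n\ge3$. For active $n$, define
\begin{align*}
h_n:=\frac{\gamma_n}{B_n},\qquad G_n:=h_n^{-q-2},\qquad D_n:=1+\frac{4\log G_n}{\lambda}=1+\frac{\log(1/h_n)}{40L},\qquad r_n:=s_n+D_n.
\end{align*}
Let $K(n)$ be the last of $K_1,\ldots,K_n$ whose constant in Lemma \ref{LemWindow} is at most $B_n$. Since $B_n\to\infty$, each compact subset of $\mathcal X$ lies in $K(n)$ for all large active $n$. Let $\psi_n$ and $P_n$ be given by Lemma \ref{LemWindow} for $K(n)$, $s_n$, $B_n$, and $D_n$. Since $\log(1/h_n)\le5L2^n$, $B_n\le1/h_n$, and $1+D_n\le1/h_n$, we have
\begin{align}\label{sizes}
G_n^4\le1/\epsilon_n,\qquad r_n<2^{n+2},\qquad \|P_n\|\le\min\{n,G_n\},\qquad \|\partial P_n\|+\|\partial^2P_n\|\le G_n.
\end{align}

The observer consists of \eqref{im} and four units. Each unit has states $m\in\R^q$ and $v=(\hat c_0,\hat c_1,\ldots,\hat c_\rho,\hat\omega_1,\ldots,\hat\omega_\rho)\in\R\times\mathbb C^\rho\times\R^\rho$. The active indices $n_1<n_2<\cdots$ are assigned to the units in cyclic order. A unit is at rest until its first assignment. The unit assigned to $n$ obeys
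\begin{align}\label{unit}
\begin{array}{llll}
\dot m=-\lambda m, & \dot v=-\lambda v, & t\in[2^{n-1},s_n-h_n) & \text{(erase)}\\[1mm]
\dot m=G_n^{-1}(\psi_n-\dot\psi_n)y, & \dot v=0, & t\in[s_n-h_n,s_n) & \text{(measure)}\\[1mm]
\dot m=0, & \dot v=G_n^{-4}P_n(G_nm), & t\in[s_n,s_n+1) & \text{(decode)}\\[1mm]
\dot m=0, & \dot v=\lambda v, & t\in[s_n+1,r_n) & \text{(amplify).}
\end{array}
\end{align}
From time $r_n$ until its next assignment, it runs as an internal model,
\begin{align}\label{replay}
\dot{\hat c}_l=\jj\hat\omega_l\hat c_l,\qquad l=1,\ldots,\rho,
\end{align}
with its other states held constant. At time $t$, the estimates
\begin{align}\label{output}
\hat d:=\hat c_0+\operatorname{Re}\sum_{l=1}^\rho\hat c_l,\qquad \delta_k:=\operatorname{Re}\sum_{l=1}^\rho(\jj\hat\omega_l)^k\hat c_l,\quad k\ge1,
\end{align}
are read from the unit of the largest active $n$ with $r_n\le t$. They are zero if there is no such $n$.

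This schedule is consistent. The unit of $n_i$ is reassigned at time $2^{n_{i+4}-1}\ge2^{n_{i+1}+2}$. By \eqref{sizes}, this time exceeds both $r_{n_i}$ and $r_{n_{i+1}}$. So each assignment is completed, and a unit is read only while it obeys \eqref{replay}.

\begin{Theorem}\label{ThmObserver}
Suppose Assumption \ref{AssG} holds and $g$ is EA for $W$. Then the observer \eqref{im}, \eqref{unit}--\eqref{output} has order $28\rho+9$, and \eqref{unit}--\eqref{output} are uniformly smooth in $y$ and the states of the units. For every $d\in\mathcal D_\rho$, every trajectory of \eqref{plant} defined on $[0,\infty)$, and every initial state of the observer, the states of the units are bounded and
\begin{align*}
\lim_{t\to\infty}W(t)\tilde d(t)=0,\qquad \lim_{t\to\infty}W(t)\big(\delta_k(t)-d^{(k)}(t)\big)=0,\quad k\ge1.
\end{align*}
\end{Theorem}

\begin{Proof}
The order is $1+4(q+3\rho+1)=28\rho+9$. The coefficient of $y$ in \eqref{unit} has norm at most one by \eqref{bounds}. The map $m\mapsto G_n^{-4}P_n(G_nm)$ and its first two derivatives have norm at most one by \eqref{sizes}. The remaining expressions are fixed polynomials. This proves uniform smoothness. Below, $C$ may depend on $d$ and on the initial state, but not on $n$ or $t$.

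\noindent\textit{Step 1: accuracy of one unit.}
Let $n=n_i$, and let $Z_i$ be the value of $\|m\|+\|v\|$ for its unit at time $2^{n-1}$. Erasing lasts at least $2^{n-2}$, so it leaves values $m^0$ and $v^0$ with $\|m^0\|+\|v^0\|\le\epsilon_n^2Z_i$. Let $\mu_n:=\int\psi_n\,g\,d\,dt$. By \eqref{parts} and \eqref{unit},
\begin{align}\label{result}
m(r_n)=m^0+G_n^{-1}\mu_n,\qquad v(r_n)=G_n^4v^0+P_n(\mu_n+G_nm^0),
\end{align}
and $\|G_n^{-1}\mu_n\|\le\sup|y|$. The dynamics \eqref{replay} preserve $\|m\|$ and $\|v\|$. Hence \eqref{sizes} gives
\begin{align*}
Z_{i+4}\le\epsilon_nZ_i+\sup|y|+n.
\end{align*}
Since $\epsilon_n\le1/2$, induction yields $Z_i\le Cn_i$.

Let $p_n\in\mathcal X$ be the parameter of $d(\cdot+s_n)$. These parameters differ only in the arguments of $c_1,c_2,\ldots$, so they lie in a compact subset of $\mathcal X$. For large active $n$, it follows that $p_n\in K(n)$ and $P_n(\mu_n)=\iota_{D_n}(p_n)$. Then \eqref{sizes} and \eqref{result} give
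\begin{align}\label{parerr}
\|v(r_n)-\iota_{D_n}(p_n)\|\le G_n^4\|v^0\|+G_n^2\|m^0\|\le Cn\epsilon_n.
\end{align}
The norm of $\iota_{D_n}(p_n)$ does not depend on $n$. Thus $v(r_n)$ and $m(r_n)$ are bounded, and so is $Z_i$. After erasing, $\|m\|\le\|m^0\|+\sup|y|$. Also, $\|v\|\le\|v^0\|+1$ until decoding ends, and $\|v\|\le\|v(r_n)\|$ during amplification. The states of the units are therefore bounded. This is immediate if only finitely many indices are active. In particular, $\tilde d$ is bounded.

The vector $\iota_{D_n}(p_n)$ lists the parameters of $d(\cdot+r_n)$. Under \eqref{replay}, an error in a frequency produces an output error that grows at most linearly in time. Since $n\epsilon_n$ decreases with $n$, \eqref{parerr} implies, for all large active $n$,
\begin{align}\label{outerr}
|\tilde d(t)|\le Cn\epsilon_n\,t,\qquad t\ge r_n,
\end{align}
whichever unit is read at time $t$.

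\noindent\textit{Step 2: an accurate unit is ready in time.}
Along the times in the first alternative of \eqref{diag}, $W\tilde d\to0$ because $\tilde d$ is bounded. Consider any other large $t$. Let $s\le t-\tau(t)$ be a witness, and choose $n$ with $2^n\le s<2^{n+1}$. Since $e^{Ls}\ge tW(t)\ge\sqrt t$, we have $n\to\infty$ as $t\to\infty$. By the choice of $s_n$,
\begin{align}\label{maximal}
\gamma_n\ge|g(s)|e^{-2L(s-s_n)}.
\end{align}
Using $|g(s)|\ge e^{-Ls}$ in \eqref{maximal} gives $\gamma_n\ge e^{-4L2^n}$, so $n$ is active. Using $|g(s)|\ge e^{-L(t-s)}$ gives
\begin{align*}
\log(1/\gamma_n)\le2L(t-s_n)-L(t-s).
\end{align*}
Since $t-s\ge\tau(t)\ge B_n\ge3$, we obtain
\begin{align*}
t-s_n\ge\frac{\log(1/\gamma_n)}{2L}+\frac{B_n}{2}\ge1+\frac{\log(1/\gamma_n)+\log B_n}{40L}=D_n.
\end{align*}
Thus $t\ge r_n$. By \eqref{witness} and \eqref{outerr},
\begin{align*}
W(t)|\tilde d(t)|\le Cn\epsilon_ne^{Ls}\le Cn\,e^{-(\lambda/8-2L)2^n}\to0.
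\end{align*}
For each fixed $k$, the error $\delta_k-d^{(k)}$ is also bounded and satisfies \eqref{outerr} with another constant. Step 2 therefore applies to it as well.
\end{Proof}

\begin{Remark}
The observer serves to locate the limit of solvability. It relies on exact measurements and on knowing $g$ ahead of time. No robustness to persistent noise is claimed.
\end{Remark}

\section{A Lower Bound for Lipschitz Closed-Loop Systems}\label{SecLower}

We now show that the EA condition is necessary, even for a single sinusoid whose amplitude and phase are known. Recall that a set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, a meagre subset of a Euclidean space contains no ball.

\begin{Theorem}\label{ThmLower}
Suppose Assumption \ref{AssG} holds, system \eqref{closed} is uniformly Lipschitz, and $d(t)=\sin\omega t$. Consider either of the following cases.
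\begin{enumerate}
\item[\textup{(a)}] Assumption \ref{AssW} holds, $g$ is not EA for $W$, and $e:=W\tilde d$.
\item[\textup{(b)}] The gain $g$ is not EA for $W=|g|$, and $e:=x_2$.
\end{enumerate}
Let $\mathcal S$ be the set of $(\xi(0),\omega)\in\R^{n_\xi}\times[0,\infty)$ for which $\xi$ is defined and bounded on $[0,\infty)$ and $e(t)\to0$. Then $\mathcal S$ is meagre. If $F$ is uniformly smooth, then $\mathcal S$ also has Lebesgue measure zero.
\end{Theorem}

\begin{Proof}
For positive integers $R$, $T$ and for $\delta>0$, let $A(R,\delta,T)$ be the set of $(\xi(0),\omega)$ such that
\begin{align*}
0\le\omega\le R,\qquad \|\xi(t)\|\le R\ \text{ for all }t\ge0,\qquad |e(t)|\le\delta\ \text{ for all }t\ge T.
\end{align*}
For any positive numbers $\delta_R$, the countably many sets $A(R,\delta_R,T)$ cover $\mathcal S$. So it suffices to fix $R$ and find $\delta>0$ such that, for every $T$, the set $A:=A(R,\delta,T)$ is compact with empty interior, and is null in the uniformly smooth case.

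Multiply $F$ and $H$ by a smooth, compactly supported function of $\xi$ that equals one for $\|\xi\|\le R+1$. This does not change $A$. We may therefore assume that $F$ and $H$ have a global Lipschitz constant $\ell\ge1$. In the uniformly smooth case, $\operatorname{div}_\xi F$ also has a global Lipschitz constant $\ell'$. All solutions now exist forward and backward in time, and $A$ is compact by continuous dependence.

Let $L:=3\ell$. Since $g$ is not EA for $W$, there are $\tau_0\ge1$ and times $t_k\to\infty$ such that $W(t_k)\ge1/\tau_0$ and $t_k$ has no $L$-witness in $[0,t_k-\tau_0]$. We will choose $\tau\ge\tau_0$ large and then $\delta$ small, both independently of $T$ and $k$. Suppose, for a contradiction, that $A$ has an interior point, or that $F$ is uniformly smooth and $A$ has positive measure.

\noindent\textit{Step 1: a change of frequency can be hidden in the initial state.}
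Take $k$ so large that $t_k\ge T+2\tau$, and define
\begin{align*}
a_k:=\frac1{\tau W(t_k)}\in(0,1],\qquad s_k^*:=\frac{\log(t_kW(t_k))}{L},\qquad \sigma_k:=\min\big\{t_k,\max\{s_k^*,t_k/2\}\big\}.
\end{align*}
Note that $s_k^*\to\infty$. The second inequality of \eqref{witness} holds for $t=t_k$ and all $s\ge s_k^*$. As there is no witness,
\begin{align}\label{small}
|g(s)|\le e^{-L\min\{s,\,t_k-s\}},\qquad s_k^*\le s\le t_k-\tau.
\end{align}
Given a solution $\xi$ with frequency $\omega$, let $\xi'$ be the solution with
\begin{align*}
\omega':=\omega+a_k/t_k,\qquad \xi'(\sigma_k)=\xi(\sigma_k).
\end{align*}
This defines a homeomorphism $\Psi_k:(\xi(0),\omega)\mapsto(\xi'(0),\omega')$ of $\R^{n_\xi}\times\R$. Put $\Delta:=\xi'-\xi$ and $\Delta_d(s):=\sin\omega's-\sin\omega s$. Then
\begin{align}\label{diffineq}
\|\dot\Delta\|\le\ell\|\Delta\|+|g\Delta_d|,\qquad |\Delta_d(s)|\le a_ks/t_k\le se^{-Ls_k^*}.
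\end{align}
If $s_k^*<s\le\sigma_k$, then $s\le t_k/2$, and \eqref{small} gives $|g(s)|\le e^{-Ls}$. Hence
\begin{align*}
\int_0^{\sigma_k}e^{\ell s}|g(s)\Delta_d(s)|\,ds\le\theta_k:=\int_0^\infty s\,e^{\ell s-L\max\{s,s_k^*\}}\,ds,
\end{align*}
and $\theta_k\to0$ by dominated convergence. Gronwall's inequality, applied backward from $\sigma_k$, gives
\begin{align}\label{backward}
\|\Delta(s)\|\le\theta_ke^{-\ell s},\qquad 0\le s\le\sigma_k.
\end{align}
Thus $\Psi_k$ tends to the identity uniformly. In the uniformly smooth case, Liouville's formula and \eqref{backward} also give
\begin{align}\label{jac}
|\log\det\partial\Psi_k|=\left|\int_0^{\sigma_k}\big(\operatorname{div}_\xi F(s,\xi(s))-\operatorname{div}_\xi F(s,\xi'(s))\big)ds\right|\le\ell'\theta_k/\ell\to0.
\end{align}

\noindent\textit{Step 2: both solutions can be taken from $A$.}
Let $A_k$ be the subset of $A$ on which $|\cos(\omega t_k+a_k/2)|\ge1/2$. We claim that $\Psi_k(A_k)$ meets $A$ for large $k$.

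If $A$ contains a ball, then for large $k$ the concentric ball of half the radius meets $A_k$ and is mapped into $A$. Now suppose that $F$ is uniformly smooth and that the measure $|A|$ is positive. By the Riemann--Lebesgue lemma, the integral of $\cos^2(\omega t_k+a_k/2)$ over $A$ tends to $|A|/2$. This integral is at most $|A_k|+|A|/4$, so $\liminf|A_k|\ge|A|/4$. By \eqref{jac}, $\liminf|\Psi_k(A_k)|\ge|A|/4$. On the other hand, $\Psi_k(A_k)$ lies in a neighborhood of the compact set $A$ whose radius tends to zero. Hence $|\Psi_k(A_k)\setminus A|\to0$, and the claim follows.

Fix such a $k$, and fix $(\xi(0),\omega)\in A_k$ with $(\xi'(0),\omega')\in A$. Write $t=t_k$ and $a=a_k$. Then
\begin{align}\label{separated}
|\Delta_d(t)|=2\sin(a/2)\,|\cos(\omega t+a/2)|\ge a/3.
\end{align}
Let $\sigma:=\max\{\sigma_k,t-\tau\}$. If $\sigma_k<t-\tau$, then \eqref{small} and \eqref{diffineq} give $|g(s)\Delta_d(s)|\le ae^{-3\ell(t-s)}$ on $[\sigma_k,\sigma]$. Otherwise $\Delta(\sigma)=0$. In both cases, Gronwall's inequality gives
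\begin{align}\label{close}
\|\Delta(\sigma)\|\le ae^{-3\ell\tau}.
\end{align}

\noindent\textit{Step 3: the contradiction in case \textup{(a)}.}
By Assumption \ref{AssW}, each of the two solutions satisfies $|g\tilde d|\le C_\tau\delta/W(t)=C_\tau\delta\tau a$ on $[\sigma,t]$. Their estimates differ by at most $\ell\|\Delta\|$. Hence $|g\Delta_d|\le\ell\|\Delta\|+2C_\tau\delta\tau a$ on this interval. By \eqref{diffineq} and \eqref{close},
\begin{align*}
\|\Delta(t)\|\le e^{2\ell\tau}\big(ae^{-3\ell\tau}+2C_\tau\delta\tau^2a\big).
\end{align*}
At time $t$, each estimation error is at most $\delta/W(t)=\delta\tau a$. So $|\Delta_d(t)|\le\ell\|\Delta(t)\|+2\delta\tau a$. Together with \eqref{separated}, this yields
\begin{align*}
\frac13\le\ell e^{-\ell\tau}+2\delta\tau\big(1+\ell\tau C_\tau e^{2\ell\tau}\big).
\end{align*}
This is false if $\tau$ is chosen large and then $\delta$ small.

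\noindent\textit{Step 4: the contradiction in case \textup{(b)}.}
Now $|b^\top\Delta|\le2\delta$ on $[\sigma,\infty)$. The disturbance does not enter the equation of $\bar\Delta:=\Delta-bb^\top\Delta$, so $\|\dot{\bar\Delta}\|\le\ell(\|\bar\Delta\|+2\delta)$. By \eqref{close},
\begin{align*}
\|\Delta(s)\|\le\|\bar\Delta(s)\|+2\delta\le\zeta:=\big(ae^{-3\ell\tau}+2\delta\big)e^{\ell(\tau+1)},\qquad \sigma\le s\le t+1.
\end{align*}
On $[t,t+1]$ we have $|\Delta_d|\le2a$ and $|\dot\Delta_d|\le(2R+1)a$. Thus $g\Delta_d$ has Lipschitz constant $(2\kappa+2R+1)a$ there. By \eqref{separated}, $|g(t)\Delta_d(t)|\ge a/(3\tau_0)$. Let $h:=1/(6\tau_0(2\kappa+2R+1))$. On $[t,t+h]$, the function $g\Delta_d$ keeps its sign and has magnitude at least $a/(6\tau_0)$. Integrating the equation of $b^\top\Delta$ gives
\begin{align*}
\frac{ah}{6\tau_0}\le\left|\int_t^{t+h}g\Delta_d\,ds\right|\le4\delta+\ell\zeta.
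\end{align*}
Since $1/a=\tau|g(t)|\le\tau$, it follows that
\begin{align*}
\frac{h}{6\tau_0}\le\ell e^{\ell-2\ell\tau}+2\delta\tau\big(2+\ell e^{\ell(\tau+1)}\big).
\end{align*}
The left side does not depend on $\tau$ or $\delta$. So this is also false if $\tau$ is chosen large and then $\delta$ small.
\end{Proof}

\begin{Remark}\label{RemSuper}
Suppose $\limsup_{t\to\infty}t^{-1}\log W(t)=\infty$. Then the conclusions for $e=W\tilde d$ hold for every $g$ satisfying Assumption \ref{AssG}, without Assumption \ref{AssW}. Indeed, one can choose $t_k$ with $W(t_k)\ge e^{Lt_k}$. Then $\sigma_k=t_k$ and $\Delta(t_k)=0$, and Step 3 reduces to $1/3\le2\delta\tau$.
\end{Remark}

\begin{Remark}
Theorem \ref{ThmLower} lets the whole initial state vary, as does Theorem 3.1 of \citet{He26}. It says nothing about one prescribed initialization. It therefore does not conflict with estimators that exploit excitation on a finite interval by fixing the initial values of some filters \citep{Wang24}.
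\end{Remark}

\section{Estimation and Disturbance Rejection}\label{SecSolv}

Theorems \ref{ThmObserver} and \ref{ThmLower} concern the general plant \eqref{plant}. To state an equivalence free of stabilizability questions, we specialize to the first-order plant
\begin{align}\label{scalar}
\dot x_2=f(t,x_2)+u+g(t)d(t),
\end{align}
where $f$ is known.

\begin{Problem}\label{ProbEst}
Given $\rho$ and $W$, find a control law for \eqref{scalar} such that \eqref{closed} is uniformly Lipschitz and, for every $d\in\mathcal D_\rho$ and every $\xi(0)$, the trajectory is bounded and $W(t)\tilde d(t)\to0$.
\end{Problem}

\begin{Problem}\label{ProbRej}
Given $\rho$, find a control law for \eqref{scalar} such that \eqref{closed} is uniformly Lipschitz and, for every $d\in\mathcal D_\rho$ and every $\xi(0)$, the trajectory is bounded and $x_2(t)\to0$.
\end{Problem}

In Problem \ref{ProbRej}, the control law need not produce an estimate of $d$; one may set $H=0$.

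\begin{Theorem}\label{ThmMain}
Suppose Assumption \ref{AssG} holds and $\rho\ge1$. Problem \ref{ProbRej} is solvable if and only if $g$ is EA for $|g|$. Under Assumption \ref{AssW}, Problem \ref{ProbEst} is solvable if and only if $g$ is EA for $W$. When either problem is solvable, it has a solution of order $28\rho+9$ with a uniformly smooth closed-loop system.
\end{Theorem}

\begin{Proof}
Necessity follows from Theorem \ref{ThmLower}. For sufficiency, use the observer of Theorem \ref{ThmObserver} with $u=-f(t,x_2)-x_2-g(t)\hat d$. The closed-loop system is uniformly smooth, and $\dot x_2=-x_2-g\tilde d$. Since $\tilde d$ and $y$ are bounded, so are $x_2$ and $\eta=x_2-y$. This solves Problem \ref{ProbEst}. For $W=|g|$, we have $g\tilde d\to0$ and hence $x_2\to0$.
\end{Proof}

The next result is the classical passivity argument. It shows that the obstruction to rejection is caused by the unknown frequencies alone.

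\begin{Proposition}\label{PropKnown}
If the frequencies of $d$ are fixed and known, then the requirements of Problem \ref{ProbRej} can be met for every $g$ satisfying Assumption \ref{AssG}.
\end{Proposition}

\begin{Proof}
Write $d=\Gamma\upsilon$ and $\dot\upsilon=S\upsilon$, where $\Gamma$ and $S=-S^\top$ are known. Let
\begin{align*}
u=-f(t,x_2)-x_2-g(t)\Gamma\hat\upsilon,\qquad \dot{\hat\upsilon}=S\hat\upsilon+g(t)\Gamma^\top x_2.
\end{align*}
Then $V=x_2^2+\|\hat\upsilon-\upsilon\|^2$ satisfies $\dot V=-2x_2^2$. So the states and $\dot x_2$ are bounded, and $x_2\to0$ by Barbalat's lemma.
\end{Proof}

For intermittent gains, the EA condition is a bound on the pauses.

\begin{Corollary}\label{CorPulse}
Suppose Assumption \ref{AssG} holds. Let $t_n$ increase to infinity, let $|g(t_n)|\ge c>0$ for all $n$, and let $g$ vanish outside $\bigcup_n[t_n-1,t_n+1]$.
\begin{enumerate}
\item Problem \ref{ProbRej} is solvable if and only if $\log t_{n+1}=O(t_n)$. The same holds for Problem \ref{ProbEst} with $W=1$.
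\item For $\alpha>0$ and $0<\beta\le1$, Problem \ref{ProbEst} with $W(t)=\exp(\alpha t^\beta)$ is solvable if and only if $t_{n+1}^\beta=O(t_n)$.
\end{enumerate}
The sufficiency statements do not require $g$ to vanish between the pulses.
\end{Corollary}

\begin{Proof}
Let $w(t)=\exp(\alpha t^\beta)$ with $\alpha\ge0$, let $W$ be $w$ or $w|g|$, and put $\Lambda(t):=\log(tw(t))$. By Theorem \ref{ThmMain}, it suffices to show that $g$ is EA for $W$ if and only if $\Lambda(t_{n+1})=O(t_n)$.

Suppose $\Lambda(t_{n+1})\le Ct_n$ for large $n$. Given $\tau\ge1$ and a large $t$, let $t_n$ be the last pulse time in $[0,t-\tau]$. Then
\begin{align*}
\Lambda(t)\le\Lambda(t_{n+1}+\tau)\le2\Lambda(t_{n+1})\le2Ct_n.
\end{align*}
So $t_n$ is an $L$-witness for $t$ with $L=\max\{1,2C,\log(1/c)\}$.

Conversely, suppose $g$ is EA for $W$. Take $\tau=\max\{2,1/c\}$ and $t=t_{n+1}$ with $n$ large. A witness $s\le t-\tau$ has $g(s)\neq0$, so $s\le t_n+1$. Then \eqref{witness} gives $\Lambda(t_{n+1})+\log c\le L(t_n+1)$.
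\end{Proof}

\begin{Remark}
Consider $g=1$, the setting of \citet{He26}. Their Theorem 4.2 assumes PE, and assumes that the estimates of $d$ and its derivatives converge at a rate $\alpha_e$ exceeding the exponential growth rate of a regressor. For any prescribed $\alpha_e$, Theorem \ref{ThmObserver} attains this rate for all $d\in\mathcal D_\rho$ without PE. By Remark \ref{RemSuper}, no uniformly Lipschitz closed-loop system with bounded trajectories attains a superexponential rate on an open set of initial states and frequencies.
\end{Remark}

\begin{Remark}
Resets remove the obstruction to rejection. If $g(t)\to0$, no observer is needed. Otherwise, build the observer with $L=1$ and $B_n=n$, so that infinitely many indices are active. Replace erasing by a jump of $(m,v)$ to zero. Then $m^0=v^0=0$ in \eqref{result}, and $\hat d(t)=d(t)$ for all large $t$. Thus, whenever $g$ satisfies Assumption \ref{AssG} but is not EA for $|g|$, a controller with scheduled resets achieves what no uniformly Lipschitz differential equation with bounded trajectories can.
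\end{Remark}

\section{An Example}\label{SecExample}

The obstruction does not require the gain to vanish. Consider the linear plant
\begin{align}\label{example}
\dot x_2=u+g(t)\sin\omega t,\qquad g(t)=\frac12\sum_{n\ge1}e^{-(t-t_n)^2},\qquad t_1=2,\quad t_{n+1}=\exp(t_n^2).
\end{align}
The gain satisfies Assumption \ref{AssG}, and it is positive and real analytic. Hence $x_2$ and $u$ on any open interval determine the disturbance.

Nevertheless, $g$ is not EA for $|g|$. Fix $L\ge1$, and let $\tau=8L$ and $t=t_{n+1}$. Then $g(t)\ge1/2\ge1/\tau$. Suppose $s\le t-\tau$ is an $L$-witness for $t$. From $e^{Ls}\ge t/2$ we get $s\ge(t_n^2-\log2)/L$, so $s\ge\max\{2t_n,\tau\}$ for large $n$. Put $\nu:=\min\{s,t-s\}\ge8L$. The distance from $s$ to every pulse time is at least $\nu/2$. Therefore
\begin{align*}
g(s)\le2e^{-\nu^2/4}\le2e^{-2L\nu}<e^{-L\nu},
\end{align*}
which contradicts \eqref{witness}.

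Now take any control law for \eqref{example} whose closed-loop system is uniformly smooth. By Theorem \ref{ThmLower}, for almost every initial state and frequency, either the trajectory is unbounded or $x_2$ does not tend to zero. This holds for controllers of every order, and however narrow the interval in which $\omega$ is known to lie.

If $\omega$ is known exactly, the control law of Proposition \ref{PropKnown} achieves rejection with two states. If the recursion in \eqref{example} is changed to $t_{n+1}=\exp(t_n)$, then Corollary \ref{CorPulse} and Theorem \ref{ThmMain} give one control law of order $37$ that achieves rejection for all $\omega$.

\section{Conclusion}\label{SecConclusion}

For a first-order plant and uniformly Lipschitz closed-loop systems with bounded trajectories, we have characterized the known, bounded, Lipschitz scalar gains through which a trigonometric-polynomial disturbance with unknown frequencies can be rejected. The condition does not depend on the number of sinusoids. It is also the same for local rejection of one sinusoid as for global rejection of many. With known frequencies, no such condition is needed.

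Three questions remain open: the corresponding condition for matrix gains, whether the same limit can be reached without advance knowledge of the gain, and how the limit changes under measurement noise.

\begin{thebibliography}{99}

\bibitem[Bhat and Bernstein(2000)]{Bhat00}
S.~P. Bhat and D.~S. Bernstein. Finite-time stability of continuous autonomous systems. \emph{SIAM Journal on Control and Optimization}, 38(3):751--766, 2000.

\bibitem[Bin et~al.(2023)]{Bin23}
M.~Bin, D.~Astolfi, and L.~Marconi. About robustness of control systems embedding an internal model. \emph{IEEE Transactions on Automatic Control}, 68(3), 2023. arXiv:2010.08794.

\bibitem[Chen et~al.(2016)]{Chen16}
B.~Chen, P.~Li, G.~Pin, and T.~Parisini. Estimation of multi-sinusoidal signals: A deadbeat methodology. In \emph{55th IEEE Conference on Decision and Control}, 2016.

\bibitem[Francis and Wonham(1976)]{Francis76}
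B.~A. Francis and W.~M. Wonham. The internal model principle of control theory. \emph{Automatica}, 12(5):457--465, 1976.

\bibitem[Han et~al.(2026)]{Han26}
Q.~Han, L.~Wang, L.~Marconi, M.~Zhang, Z.~Liu, and H.~Su. An internal model-based approach for adaptive stabilization of nonlinear systems with unknown sinusoidal parameters. \emph{Automatica}, 190:113072, 2026.

\bibitem[Harandi(2026)]{Harandi26}
M.~R.~J. Harandi. Adaptive rejection of multisinusoidal disturbances with time-varying amplitudes and frequencies in a class of nonlinear systems. arXiv:2612.45177.

\bibitem[He and Huang(2026)]{He26}
C.~He and J.~Huang. A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances. arXiv:2601.09471, 2026.

\bibitem[Isidori and Byrnes(1990)]{Isidori90}
A.~Isidori and C.~I. Byrnes. Output regulation of nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 35(2):131--140, 1990.

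\bibitem[Li and Weiss(2026)]{Li26}
B.~Li and G.~Weiss. Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise. arXiv:2611.12768, 2026.

\bibitem[Marino and Santosuosso(2007)]{Marino07}
R.~Marino and G.~L. Santosuosso. Regulation of linear systems with unknown exosystems of uncertain order. \emph{IEEE Transactions on Automatic Control}, 52(2):352--359, 2007.

\bibitem[Nikiforov(1998)]{Nikiforov98}
V.~O. Nikiforov. Adaptive non-linear tracking with complete compensation of unknown disturbances. \emph{European Journal of Control}, 4(2):132--139, 1998.

\bibitem[Oxtoby(1980)]{Oxtoby80}
J.~C. Oxtoby. \emph{Measure and Category}. Springer, second edition, 1980.

\bibitem[Serrani et~al.(2001)]{Serrani01}
A.~Serrani, A.~Isidori, and L.~Marconi. Semiglobal nonlinear output regulation with adaptive internal model. \emph{IEEE Transactions on Automatic Control}, 46(8):1178--1194, 2001.

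\bibitem[Shinbrot(1957)]{Shinbrot57}
M.~Shinbrot. On the analysis of linear and nonlinear systems. \emph{Transactions of the ASME}, 79:547--552, 1957.

\bibitem[Stewart and Ioannou(2026)]{Stewart26}
J.~Stewart and P.~A. Ioannou. Rejection of sinusoidal disturbances with unknown slowly time-varying parameters for MIMO linear time-varying systems. \emph{IEEE Transactions on Automatic Control}, 71(9):5725--5740, 2026.

\bibitem[Wang et~al.(2024)]{Wang24}
L.~Wang, R.~Ortega, A.~Bobtsov, J.~G. Romero, and B.~Yi. Identifiability implies robust, globally exponentially convergent on-line parameter estimation. \emph{International Journal of Control}, 97, 2024.

\bibitem[Zha and Zhang(2026)]{Zha26}
J.~Zha and Z.~Zhang. Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464, 2026.

\end{thebibliography}

\end{document}
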